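# Which kinds of refractoriness increase information for every stimulus ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Shannon information in a refractory spike train with that in a Poisson train having the same time-dependent firing rates, and ask which kinds of refractoriness are advantageous whatever the stimuli. The trains considered have a stimulus-independent scaled autocorrelation and forget their history at each spike. We prove that if the dip in the autocorrelogram is a positive sum of decaying exponentials, the refractory train carries at least as much information for every stimulus ensemble, time window and realisable set of rates. The inequality is exact, and extends to any number of conditionally independent cells.

The shape of the dip matters. The second order effect is non-negative for all ensembles if and only if the autocorrelation is nowhere positive and the power spectrum nowhere exceeds the Poisson level. Every absolute refractory period fails this test, and loses information for some pair of stimuli. For monotone, twice continuously differentiable recovery that starts from zero with positive slope and ends in finite time, a strictly sub-Poisson spectrum gives the exact inequality below a rate ceiling independent of window and stimuli. A Gaussian dip passes the second order test, yet can lose information at third order.

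## 1 Introduction

A neuron that has just fired is, for a time, less likely to fire again. Its responses can therefore be more reproducible than those of a Poisson neuron with the same post-stimulus time histogram (PSTH). In the fly and in the retina, this reproducibility has been linked to increased information transmission (de Ruyter van Steveninck et al., 1997; Berry and Meister, 1998; Ferrari et al., 2018). The evidence comes from particular stimuli, however, and a cell does not choose its stimuli.

Panzeri and Schultz (2001) located the effect in the second order term of their series expansion of the information. They showed that it depends on the interplay of the refractory and stimulus timescales. Their formula obeys a sign rule: a noise correlation helps when it is opposite in sign to the signal correlation. Hu et al. (2014) proved such a rule for linear Fisher information, linear estimation and jointly Gaussian variables.

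Refractoriness is a negative noise correlation, while the signal correlation between two instants can have either sign. One might therefore expect any refractory mechanism to be defeated by suitable stimuli. We ask whether this is so. It is true of an absolute refractory period and of a Gaussian dip, and false of exponential recovery. The last statement concerns the full mutual information, however many spikes fall in the window.

Sections 2 and 3 define the two spike trains to be compared. Section 4 states the results and explains the main argument. Section 5 examines the assumptions, section 6 treats three familiar shapes of recovery, and section 7 relates the results to earlier work. The proofs are in the appendices.

## 2 The information carried by refractory and Poisson trains

A stimulus $S$ takes values $s$ in a finite set, with probabilities $\pi_s>0$. We write $\langle\cdot\rangle$ for the average across stimuli. Finitely many cells are observed during $[0,T]$. Cell $a$ has PSTH $r_a(t;s)$, a bounded measurable function which we set to zero outside the window. The probabilities and rates together form an *ensemble*.

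Let $P(Y|s)$ be the density of the spike pattern $Y$. Logarithms are natural. For a non-negative vector $x$ indexed by stimuli, put

$$|x|=\sum_s x_s,\qquad h(x)=\sum_s x_s\ln\frac{x_s}{|x|}.$$

The function $h$ is convex and homogeneous of degree one. Products of such vectors are taken componentwise. The mutual information is

$$I=H(S)+\int h\big(\pi P(Y|\cdot)\big)\,dY,\tag{1}$$

where the integral includes the sums over spike numbers and cell labels. We denote by $I_P$ the same quantity for conditionally independent Poisson cells with the same PSTHs.

## 3 Correlation functions and recovery

Following Panzeri and Schultz (2001), we measure noise correlation by the scaled density $\gamma$, so that spike pairs occur with density $r_a(t;s)r_b(t';s)[1+\gamma_{ab}]$. For one cell, the signal correlation $\nu$ is defined by

$$1+\nu(t,t')=\frac{\langle r(t)r(t')\rangle}{\langle r(t)\rangle\langle r(t')\rangle}.$$

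The cells are divided into *pools*, independent given the stimulus. Within a pool, $\gamma_{ab}=-g(t-t')$ for all $a,b$ and $s$, where the *dip* $g$ is an even function. A pool of one cell is a refractory neuron. In a larger pool, a spike from any member suppresses all members equally. We write $R=\sum_a r_a$ for the summed rate of a pool.

Put $W(t)=1-g(t)$ for $t\ge0$, and $W(t)=0$ for $t<0$. The density of finding spikes at $t_1<\dots<t_n$, whatever happens at other times, is taken to be

$$\rho_n=\prod_{i=1}^n r_{a_i}(t_i;s)\prod_{i=1}^{n-1}W(t_{i+1}-t_i).\tag{2}$$

This is the form for a train that forgets its earlier history at each spike. It determines $P(Y|s)$ by inclusion and exclusion. Rates are *admissible* if a train with these densities exists.

We call $W$ a *recovery function* if it is piecewise continuous and is the distribution function of a random delay $D\ge0$ with an exponentially bounded tail. Appendix A shows that all rates with

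$$\sup R<\sigma/\mathbb E e^{\sigma D}\quad\text{for some }\sigma>0\tag{3}$$

are then admissible, on any window.

Finally, let $\hat g(\omega)=\int_{-\infty}^\infty g(t)\cos\omega t\,dt$. A cell firing at constant rate $r$ has power spectrum $r[1-r\hat g(\omega)]$. Thus $\hat g\ge0$ means that the spectrum nowhere exceeds the Poisson level.

## 4 Analytical results

Consider first one cell, with rates $\varepsilon r$ where $r$ is bounded away from zero in the window. If small rates are admissible, then as $\varepsilon\to0$,

$$I-I_P=\varepsilon^2I_{2b}+o(\varepsilon^2),\qquad I_{2b}=\frac12\iint g(t-t')\,\langle r(t)r(t')\rangle\ln[1+\nu(t,t')]\,dt\,dt'.\tag{4}$$

This is component *2b* of Panzeri and Schultz (2001).

**Theorem 1.** *Let $g$ be bounded, integrable and piecewise continuous. Then $I_{2b}\ge0$ for all windows and ensembles if and only if $g\ge0$ almost everywhere and $\hat g\ge0$.*

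*If $W$ is a recovery function and $\hat g$ is negative somewhere, there are two-stimulus ensembles of arbitrarily low peak rate with $I<I_P$. This is the case whenever $W$ vanishes on an interval $[0,\tau)$, $\tau>0$.*

Our main result removes the restriction to few spikes.

**Theorem 2.** *Suppose that the dip of each pool is a non-empty finite sum*

$$g(t)=\sum_j c_je^{-|t|/\tau_j},\qquad c_j>0,\quad\tau_j>0,\quad\sum_jc_j\le1.\tag{5}$$

*Then $I\ge I_P$ for every window and every ensemble with admissible rates. The inequality is strict if the summed rate of some pool differs between two stimuli on a set of times of positive measure.*

The proof follows an observer who sees the refractory train before time $t$ and the Poisson train afterwards. As $t$ moves from $0$ to $T$, this observer's information passes from $I_P$ to $I$. It need not increase along the way, because the sign rule can be violated temporarily.

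To deal with this, we erase the last $D$ time units of the refractory record. The shortened record has the law of the past given a spike at $t$. To its holder, the next refractory spike is worth exactly as much as a Poisson spike. We then undo the averaging over $D$, applying the inverse filter to the *information* in the shortened record. For dips of the form (5), the quantity so obtained is non-decreasing in $t$. It starts at $I_P$ and ends at or below $I$.

The same construction shows that, for a broad class of other shapes, the spectrum decides the question at low rates.

**Theorem 3.** *Let $W$ be non-decreasing and twice continuously differentiable on $[0,\infty)$, with $W(0)=0$, $W'(0)>0$, and $W=1$ after a finite time. Suppose that $\hat g(\omega)>0$ for all $\omega$. There is a ceiling $R_0>0$, depending only on $W$, such that $I\ge I_P$ whenever every pool has this recovery function and $R\le R_0$.*

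The ceiling does not depend on the window, the stimuli or the number of cells, so the expected spike count may be arbitrarily large. By Theorem 1, no such ceiling exists if $\hat g$ is negative somewhere.

In general, however, the second order test is not sufficient.

**Theorem 4.** *Let $g(t)=\exp(-t^2/2\tau^2)$, so that $g>0$ and $\hat g>0$. For a single cell there are two-stimulus ensembles of arbitrarily low peak rate with $I<I_P$.*

## 5 Limitations

**Assumption 1.** The scaled correlations are independent of the stimulus and have the form (2). In the model of Berry and Meister (1998), a recovery factor multiplies a free firing rate instead, and $\gamma$ acquires some stimulus dependence. Theorems 2 to 4 do not cover that model. The losses in Theorem 1 do carry over, since (4) uses the response probabilities only to order $\varepsilon^2$.

**Assumption 2.** The rates are admissible. A fixed dip cannot coexist with arbitrarily high sustained rates, as the spectrum would become negative. For (5), condition (3) allows all rates with $\sup R<1/(4\max_j\tau_j)$, which is 50 spikes/s for a 5 ms time constant. Theorem 2 also holds for higher rates whenever the train exists. We have not estimated $R_0$ in Theorem 3.

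**Assumption 3.** Spike times are observed exactly. We make no claim about binned trains or spike counts.

**Assumption 4.** The stimulus set is finite. For the non-strict inequalities this can be dropped, provided the rates are uniformly bounded. Apply them to the empirical distribution of $n$ independently drawn stimuli. By concavity in the stimulus distribution, the expected refractory information is at most $I$. By the law of large numbers and Fatou's lemma, the lower limit of the expected Poisson information is at least $I_P$.

## 6 Three shapes of recovery

**Case 1, exponential recovery.** For $g=e^{-|t|/\tau}$, equation (2) is a rate-modulated form of the fermion renewal process of Macchi (1975). Theorem 2 says that this channel is *more capable* than the Poisson channel, in the sense of Körner and Marton (1977).

The inequality does not follow from data processing. Take constant admissible rates $r_1>r_2>0$. The second train is an independent thinning of the first, so their likelihood ratio is at most $(r_1/r_2)^N$, where $N$ is the spike count. Since $W(t)\le t/\tau$, equation (2) gives $\mathbb Ez^N\le e^{O(\sqrt z)}$ for large $z$. With $z=(r_1/r_2)^j$, this bounds the $j$th moment of the likelihood ratio under the second stimulus. The corresponding Poisson moment is $\exp[r_2Tz-O(j)]$, which is eventually larger. Processing cannot increase these moments, so no stimulus-independent operation turns the refractory train into the Poisson train.

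**Case 2, an absolute refractory period.** For a pure dead time $\tau$, $\hat g(\omega)=2\sin(\omega\tau)/\omega$. Take two equiprobable stimuli with rates $\varepsilon$ and $\varepsilon(1+\delta\sin\omega t)$. Letting $\varepsilon\to0$, then $\delta\to0$, then $T\to\infty$, Appendix A gives

$$\frac{I-I_P}{\varepsilon^2\delta^2T}\to\frac{\sin\omega\tau}{8\omega}.$$

Information is lost at frequencies between $1/2\tau$ and $1/\tau$. For the 16 ms period simulated by Panzeri and Schultz (2001), this band contains their 40 Hz modulation. They found a gain early in the response. In the limit above, the effect has the opposite sign.

If a dead time $\tau_0$ is followed by exponential recovery with time constant $\tau$, then

$$\hat g(\omega)=2\,\frac{\omega^{-1}\sin\omega\tau_0+\tau\cos\omega\tau_0}{1+\omega^2\tau^2}.$$

This is negative at $\omega=\pi/\tau_0$, though only slightly so when $\tau_0\ll\tau$. Within this family, $I\ge I_P$ holds for all admissible ensembles exactly when $\tau_0=0$.

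**Case 3, a Gaussian dip.** Here $\hat g$ is positive but decays faster than any power of the frequency. Rapid modulation therefore earns almost nothing at second order. A third order interaction between a frequency and its double decays only as a power, and can be made negative (Appendix D). The loss we construct is very small, but it shows that the spectrum alone cannot settle the question.

## 7 Discussion

The sign rule assigns a gain or a loss to each pair of spike times. An ensemble cannot choose these contributions separately, because its signal covariance must be positive semidefinite. Theorem 1 identifies the dips for which the gains always cover the losses at second order. Theorems 2 and 3 give conditions under which the advantage survives all orders. For a pool of several cells, this includes mutual suppression between cells of opposite tuning, provided each cell suppresses itself equally.

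The effect of refractoriness on the power spectrum is well known (Bair et al., 1994), as is the benefit of shaping that spectrum in linear response (Chacron et al., 2004). Those arguments suggest the condition $\hat g\ge0$, but do not control the information for arbitrary stimuli. It is also known that history dependence cannot raise capacity above the Poisson value when the *conditional* firing rate is bounded (Kabanov, 1978; Saleh and Teich, 1987). That constraint differs from ours, which fixes the PSTH.

The closest earlier work consists of expansions of the information, in spike number (DeWeese, 1996; Panzeri and Schultz, 2001) or in correlation strength (Mahuas et al., 2022; Kühn et al., 2025). The decomposition of Pola et al. (2003) is exact, but does not determine the sign of $I-I_P$. The theorem of Hu et al. (2014) requires the noise correlations to be matched in sign to the tuning. In Theorem 2, one fixed correlation structure serves for all admissible tuning, and no approximation is made.

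We have not classified all recovery functions at all admissible rates. In particular, the case in which $\hat g$ touches zero without crossing it remains open within the class of Theorem 3.

## Appendix A

Here we prove (3), (4) and Theorem 1.

**Existence.** Choose $\rho\ge\sup R$ with $0<\rho\,\mathbb Ee^{\sigma D}<\sigma$. Let $V$ solve $V'(t)=-\rho\,\mathbb EV(t-D)$, with $V(0)=1$ and $V=0$ at negative times. As long as $V>0$ and $V'\ge-\sigma V$, we have $V(t-D)\le e^{\sigma D}V(t)$, and so $-V'/V\le\rho\,\mathbb Ee^{\sigma D}<\sigma$. Both inequalities therefore persist for all time.

Thus $V$ is positive and non-increasing, with Laplace transform $1/(z+\rho\,\mathbb Ee^{-zD})$. It is the survivor function of an interval distribution with mean $1/\rho$. The associated renewal density has transform $\rho\,\mathbb Ee^{-zD}/z$, and so equals $\rho W$. Take the stationary renewal process. Independently assign each spike, at time $t$, to cell $a$ with probability $r_a(t;s)/\rho$, and delete those left unassigned. The result obeys (2).

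**The second order term.** Write $r,r'$ for $r(t;s),r(t';s)$. Up to $O(\varepsilon^3)$, the densities of patterns with zero, one and two spikes differ from their Poisson values by

$$-\tfrac12\varepsilon^2\iint g\,rr',\qquad\varepsilon^2r\int g\,r'dt',\qquad-\varepsilon^2g\,rr'.$$

Larger patterns contribute $O(\varepsilon^3)$ to (1). Use differentiability of $h$ for zero and one spike, and its continuity and homogeneity for two. The coefficient of $\varepsilon^2$ in $I-I_P$ is

$$\iint g\sum_s\pi_srr'\left[-\tfrac12\ln\pi_s+\ln\frac{\pi_sr}{\langle r\rangle}-\tfrac12\ln\frac{\pi_srr'}{\langle rr'\rangle}\right].$$

Symmetrising in $t,t'$ gives (4).

**Sufficiency.** Since $(1+\nu)\ln(1+\nu)\ge\nu$, the condition $g\ge0$ gives

$$I_{2b}\ge\tfrac12\iint g(t-t')\,\mathrm{Cov}_s\big(r(t),r(t')\big)\,dt\,dt'.$$

This is non-negative when $\hat g\ge0$.

**Necessity of $\hat g\ge0$.** For equiprobable rates $1$ and $1+\delta f$,

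$$I_{2b}=\frac{\delta^2}{8}\iint g(t-t')f(t)f(t')\,dt\,dt'+O(\delta^4).$$

With $f=\sin\omega t$ and $\omega\ne0$, the double integral is $T\hat g(\omega)/2+o(T)$. If the continuous function $\hat g$ is negative somewhere, we can therefore make $I_{2b}<0$. Equation (4) then gives $I<I_P$ for small $\varepsilon$.

Suppose now that $g=1$ on $(-\tau,\tau)$ and $\hat g\ge0$. As $g$ is continuous at zero, $\hat g$ is integrable. Fourier inversion gives $\int\hat g(\omega)(1-\cos\omega t)\,d\omega=0$ for $|t|<\tau$. Hence $\hat g=0$, a contradiction.

**Necessity of $g\ge0$.** Suppose that $g\le-\delta<0$ on $[u-\eta,u+\eta]$, with $0<\eta<u$. We use the fact that matrices of mutual informations need not be positive semidefinite (Jakobsen, 2014), in the following form.

Take a prime $p$. The stimulus is a uniformly random polynomial $s(x,y)=s_0+s_1x+s_2y+s_3xy$ over $\mathbb F_p$. Divide each of $[0,\eta]$ and $[u,u+\eta]$ into $p$ equal slots. Divide each slot into $p^2$ equal bins, labelled by affine functions. In slot $x$ of the first interval, the rate is $p^2$ in bin $s(x,\cdot)$. In slot $y$ of the second, it is $p^2$ in bin $s(\cdot,y)$. Elsewhere it is zero.

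The mean rate is one on both intervals. The integrand $\langle rr'\rangle\ln(1+\nu)$ is non-negative, and has the following averages.

- Within one slot, $\langle rr'\rangle=p^2$ on a fraction $p^{-2}$ of time pairs, and is otherwise zero. The average is $2\ln p$.
- Different slots of one interval are independent. The average is zero.
- Between the intervals, $\langle rr'\rangle=p$ on the fraction $1/p$ of pairs whose labels agree at $(x,y)$, and is otherwise zero. The average is $\ln p$.

Hence $I_{2b}\le\eta^2\ln p\,(2\|g\|_\infty/p-\delta)$, which is negative for large $p$. By continuity, it stays negative when a small constant is added to the rates. ∎

## Appendix B

Here we set up the comparison used for Theorems 2 and 3, and prove Theorem 2.

It is enough to treat one pool. Conditioning on the other pools changes only $\pi$, so by the chain rule we can convert Poisson pools into refractory ones one at a time. For strictness, convert the distinguished pool first. With positive probability the others are then silent, and every stimulus keeps a positive posterior probability.

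**Shortened trains.** Let $Y^u$ be the refractory train up to time $u$. Let $X^u=Y^{u-D}$, with $D$ independent and unobserved. For a pattern $Y$, let $w(u)$ and $v(u)=\mathbb Ew(u-D)$ be the densities of $Y^u$ and $X^u$ at $Y$, regarded as vectors indexed by $s$. Let $y$ be the last spike time of $Y$, with $y=-\infty$ for the empty pattern.

For bounded test functions $z_a(t)$, let $\Psi(u)$ be the expected product of $z_a(t)$ over the spikes of $Y^u$, at fixed stimulus. Expand it in the densities (2) and separate the last spike. Since $W(x-t)=\Pr(t\le x-D)$,

$$\Psi(u)=1+\int_{-\infty}^u\sum_ar_a(x)[z_a(x)-1]\,\mathbb E\Psi(x-D)\,dx.$$

Comparing coefficients gives

$$w(u)=\mathbf 1_{u\ge y}\,b-\int_{-\infty}^uR(x)v(x)\,dx.\tag{B.1}$$

Here $b=(1,\dots,1)$ for the empty pattern. If $Y$ is $Y'$ followed by a spike of cell $a$, then $b=r_a(y)v(y;Y')$. We use the versions of the densities defined recursively by (B.1). In particular $0\le w\le b$, the vector $b$ is integrable over patterns, and the conditional firing rate of the pool is $Rv/w$.

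In both theorems we shall check that, for some $c>0$,

$$c\,W(u-y)\,b\le v(u)\le W(u-y)\,b\qquad(u\le T).\tag{B.2}$$

Let $Z^t$ be a conditionally independent Poisson train on $(t,T]$. At fixed $t$, multiply $w,v,b$ by $\pi$ and by the density of $Z^t$. This preserves (B.1) and (B.2), and we keep the same letters. An integral without limits will run over the patterns of both trains. Coordinates with $b_s=0$ are omitted.

We have $\nabla h(v)_s=\ln(v_s/|v|)$. By (B.2), this differs from $\ln(b_s/|b|)$ by a bounded amount. Hence $|\nabla h(v)\cdot f|=O(|b|)$ whenever $f_s=O(b_s)$ for all $s$. This bound justifies the differentiations under the integral below.

Let $\ell(r,c)=r\ln(r/c)-r+c$ be the Poisson loss, whose expectation is minimised by the conditional mean (see Atar and Weissman, 2012). Define

$$G(u,t)=-H(S|X^u,Z^t)=\int h(v(u)),$$

$$J(x;u,t)=\sum_a\mathbb E\,\ell\big(r_a(x;S),\,\mathbb E[r_a(x;S)|X^u,Z^t]\big).$$

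Direct substitution gives

$$J(x;u,t)=\sum_a\int\Big[h\big(r_a(x)v(u)\big)-\nabla h(v(u))\cdot r_a(x)v(u)\Big].\tag{B.3}$$

**Lemma 1.** *Let independent delays $D_1,D_2$ have distribution functions $W_1$ and $W_1W_3$, where $W_3$ is also a distribution function. For $t<t'$, let $Z'$ be the Poisson train on $(t,t']$. Then*

$$I(S;Z'|Y^{u-D_1},Z^{t'})\le I(S;Z'|Y^{u-D_2},Z^{t'}).$$

*Proof.* The delay $D_2$ has the law of $\max(D_1,D_3)$, with $D_3$ independent and distributed as $W_3$. So the second record $X_2$ can be produced from the first, $X_1$, without knowing the stimulus. By conditional independence and the chain rule,

$$I(S;Z'|X_2,Z^{t'})=I(S,X_1;Z'|X_2,Z^{t'})\ge I(S;Z'|X_1,Z^{t'}).\qquad∎$$

**Lemma 2.** *Suppose that functions $F$ and $Q$ satisfy*

1. *$F(0,0)=-H(S|Z^0)$ and $F(T,T)\le-H(S|Y^T)$;*
2. *$F(u',t)-F(u,t)=\int_u^{u'}[J(x;x,t)+Q(x,t)]\,dx$ for $u<u'$;*
3. *$F(u,t)-F(u,t')\le G(u,t)-G(u,t')$ for $t<t'$.*

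*Partition $[0,T]$, and let $t(x)$ be the first partition point at or after $x$. As the mesh tends to zero,*

$$I-I_P\ge\int_0^TQ(x,t(x))\,dx-o(1).$$

*Proof.* Take consecutive partition points $t<t'$. A mutual information is at most the mean relative entropy to any fixed output law. Choosing the Poisson law with the posterior mean rates gives

$$G(t,t)-G(t,t')=I(S;Z'|X^t,Z^{t'})\le\int_t^{t'}J(x;t,t')\,dx.$$

Conditions 2 and 3 now yield

$$F(t',t')-F(t,t)\ge\int_t^{t'}\big[Q(x,t')+J(x;x,t')-J(x;t,t')\big]dx.$$

With a common delay, $X^x$ and $X^t$ differ with probability at most $(t'-t)\sup R$. Add $\eta>0$ to the optimal estimators based on $X^x$, and apply them to $X^t$. Their losses are bounded, and $\ell(r,c+\eta)\le\ell(r,c)+\eta$. Therefore

$$J(x;t,t')\le J(x;x,t')+O(\eta)+C_\eta(t'-t),$$

uniformly in the times. Sum over the partition and use condition 1. Then let the mesh, and afterwards $\eta$, tend to zero. ∎

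**Proof of Theorem 2.** The upper bound in (B.2) follows from $w\le b$. For the lower bound, $w\ge b/2$ during a fixed time after $y$, and the density of the continuous part of $D$ is bounded below on $(0,T]$. For the empty pattern, $v\ge\Pr(D\ge T)\,b$.

We next invert the averaging over $D$. Merge equal time constants, and consider

$$\mathbb Ee^{-zD}=1-\sum_jc_j+\sum_j\frac{c_j}{1+z\tau_j}.$$

This rational function has negative derivative on the real axis. It has one zero between consecutive poles, and one to the left of all poles if $\sum c_j<1$. These account for all its zeros. Its reciprocal thus has simple negative poles with negative residues, so

$$\frac1{\mathbb Ee^{-zD}}=1+\kappa z+\sum_j\frac{n_jz}{z+\mu_j},\qquad\kappa\ge0,\quad n_j,\mu_j>0.$$

Here $\kappa>0$ exactly when $W(0)=0$. If $\kappa=0$, the sum is non-empty. Put $n(x)=\sum_jn_j\mu_je^{-\mu_jx}$ and

$$\mathcal Lf(u)=f(u)+\kappa f'(u)+\int_0^\infty n(x)[f(u)-f(u-x)]\,dx.$$

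Then $w=\mathcal Lv$. On $(y,T]$ the function $v$ is Lipschitz with $v_s'=O(b_s)$, and $v'$ is also Lipschitz when $\kappa>0$.

Take $F=\mathcal LG$, with $\mathcal L$ acting on $u$. Thus $F=\int e$, where $e=\mathcal L[h(v)]$. We check the conditions of Lemma 2.

*Condition 1.* Let $B(f,v)=h(f)-\nabla h(v)\cdot f$. This is non-negative, and vanishes only if $f$ is a multiple of $v$. Since $h(v)=\nabla h(v)\cdot v$, for $u>y$ we have

$$e(u)=\nabla h(v(u))\cdot w(u)-\int_0^\infty n(x)B\big(v(u-x),v(u)\big)dx\le h(w(u)).\tag{B.4}$$

This gives the inequality at $u=T$. At $u=0$ only the empty refractory pattern contributes, and equality holds.

*Condition 2.* The function $e$ vanishes before $y$. As $u\downarrow y$, we have $v(u)/W(u-y)\to b$, so (B.4) shows that $e$ jumps to $h(b)$. After $y$, apply the identity

$$(\mathcal Lf)'=\kappa f''+\Big(1+\sum_jn_j\Big)f'+\int_0^\infty|n'(x)|\,[f(u-x)-f(u)]\,dx$$

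to $h(v)$ and to $v$. Almost everywhere,

$$e'=\nabla h(v)\cdot w'+q,\qquad q=\kappa\nabla^2h(v)[v',v']+\int_0^\infty|n'(x)|B\big(v(u-x),v(u)\big)dx\ge0.\tag{B.5}$$

This is a convexity inequality of the kind used by Córdoba and Córdoba (2003), with $q$ acting as a dissipation rate (Willems, 1972).

Now integrate over patterns. The jumps $h(b)$ supply the first term of (B.3), and $w'=-Rv$ supplies the second. Condition 2 holds with $Q=\int q\ge0$.

*Condition 3.* On $(0,\infty)$ the function $W$ is concave, hence log-concave. For $x>0$ the ratio $W(\cdot-x)/W(\cdot)$, taken as zero below $x$, is therefore a distribution function. By Lemma 1, $m(u)=G(u,t)-G(u,t')$ is non-increasing in $u$. It follows that $\mathcal Lm\le m$, which is condition 3.

Lemma 2 now gives $I\ge I_P$.

For strictness, retain in $Q$ only the term in which both trains are empty. It depends continuously on $t$, so its time integral converges as the mesh shrinks. By (B.5), the limit can vanish only if the original vector $v(u;\emptyset)$ is a multiple of $(1,\dots,1)$ for all $u\le T$. The same then holds for $w=\mathcal Lv$. Hence $R=-w'/v$ is independent of the stimulus almost everywhere. ∎

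## Appendix C

Here we prove Theorem 3, keeping the notation of Appendix B. Choose the time unit so that $W=1$ on $[1,\infty)$, and put $k=W'$. Append one unit of silence to the window, which changes neither information.

Let $R\le\varepsilon$, with $\varepsilon$ small. The constants $C$, and those in the $O(\cdot)$ estimates below, depend only on $W$. Convolutions with $g$ and $k$ run over non-negative lags. The continuation argument of Appendix A, applied to (B.1) with $\sigma=2\varepsilon$, gives $Rv/w\le2\varepsilon$. Thus $w\ge e^{-2\varepsilon T}b$ after $y$, and (B.2) holds.

**An exact lower bound.** Take $F=\int\nabla h(v)\cdot w$. Condition 1 of Lemma 2 follows as before.

For condition 3, note that $F=G+\partial_\theta G_\theta|_{\theta=0+}$, where $G_\theta=\int h((1-\theta)v+\theta w)$. This mixture is the shortened train whose delay has distribution function $W_\theta=\theta+(1-\theta)W$ on $[0,\infty)$. Since $W/W_\theta$ is a distribution function, Lemma 1 gives

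$$G_\theta(u,t)-G_\theta(u,t')\le G(u,t)-G(u,t').$$

Differentiating at $\theta=0$ proves condition 3.

The integrand of $F$ again jumps to $h(b)$ at $y$. Its derivative afterwards is $\nabla h(v)\cdot w'+\nabla^2h(v)[v',w]$. Condition 2 therefore holds with

$$Q(u,t)=\mathbb E\,\mathrm{Cov}(\alpha_S,\beta_S\,|\,X^u,Z^t),\qquad\alpha=w/v,\quad\beta=v'/v.$$

Integrability near $y$ follows from (C.2) below. It remains to show that $\int_0^TQ(u,t(u))\,du\ge0$ for every partition of mesh at most one.

**Dependence on the stimulus.** Fix $y$, and put $z=\min(u-y,1)$, $L=-\ln(w/b)$, $\phi=v/w$ and $\psi=v'/w$. These ratios are defined for every stimulus by solving (B.1) with $b=1$. They satisfy

$$\phi=\int_0^zk(x)e^{L(u)-L(u-x)}dx,\qquad\psi=k(0)+\int_0^zk'(x)e^{L(u)-L(u-x)}dx,$$

together with $L'=R\phi$ and $\phi'=\psi+R\phi^2$. As $k(0)>0$, we have $z/C\le\phi\le Cz$ and $|\psi|+|\phi'|\le C$. For $u-y\ge1$, each of $\phi-1$, $\psi$ and $\phi'$ is $O(\varepsilon)$.

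Let $\Phi(u)=\int_0^\infty e^{-x}R(u-x)\,dx$, so that $R=\Phi+\Phi'$. Write $\Delta$ for the difference between two stimuli $s,s'$. Set

$$M=|\Delta\Phi|,\qquad M^*(u)=M(u)+\int_0^\infty e^{-x}M(u-x)\,dx,\qquad M_z(u)=M^*(u)+\frac1z\int_{u-z}^uM.$$

For $0\le x\le z$, integration by parts gives

$$\Delta L(u)-\Delta L(u-x)=\big[\phi_s\Delta\Phi\big]_{u-x}^u+\int_{u-x}^u\big\{(\phi_s-\phi_s')\Delta\Phi+R_{s'}\Delta\phi\big\}.\tag{C.1}$$

Let $\delta(u)$ be the integral of the absolute value of (C.1) over $0\le x\le z$, with $\delta=0$ before $y$. Then $|\Delta\phi|+|\Delta\psi|\le C\delta$, and so

$$\delta(u)\le Cz^2M(u)+Cz\int_{u-z}^u(M+\varepsilon\delta).$$

Replace $z$ by one and iterate. For small $\varepsilon$, the convolution powers of $C\varepsilon\mathbf 1_{[0,1]}$ sum to at most $Ce^{-2x}$, so $\delta\le CM^*$. Substituting back gives $\delta\le Cz^2M_z$. Since $\alpha=1/\phi$ and $\beta=\psi/\phi$,

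$$|\Delta\alpha|+|\Delta\beta|\le CM_z.\tag{C.2}$$

If $u-y\ge2$, then (C.1) equals $\int_{u-x}^u\Delta R$ up to an error $O(\varepsilon M(u-x)+\varepsilon M^*(u))$. Inserting this in the formulae for $\phi$ and $\psi$ gives

$$\Delta\alpha=-\Delta(g*R)+O(\varepsilon M^*),\qquad\Delta\beta=-\Delta(k*R)+O(\varepsilon M^*).\tag{C.3}$$

We also have

$$g*R=\Phi+(g-k)*\Phi=:m_1*\Phi,\qquad k*R=k(0)\Phi+(k+k')*\Phi=:m_2*\Phi.$$

Here $m_1,m_2$ are finite signed measures on $[0,1]$. Both leading terms in (C.3) are thus $O(M^*)$.

**Slow variation of the posterior.** Let $\mathcal F_u$ be generated by $X^u$ and $Z^{t(u)}$. Define the bilinear form

$$A_u(f,f')=\mathbb E\,\mathrm{Cov}(f_S,f'_S|\mathcal F_u).$$

Write $A_u(f)=A_u(f,f)$, and extend $A_u$ by its end values outside the window.

For $u\in[u_0,u_0+1]$, the field $\mathcal F_u$ contains the field $\mathcal G$ generated by $Y^{u_0-2}$ and $Z^{u_0+2}$. Given $\mathcal G$ and the stimulus, the probability that $\mathcal F_u$ records any further spike is at most $C\varepsilon$. The unnormalised variance $\min_c\sum_sp_s(f_s-c)^2$ is increasing and homogeneous in $p$. Retaining only the event of no further spike gives the first of the inequalities

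$$(1-C\varepsilon)\,\mathbb E\,\mathrm{Var}(f_S|\mathcal G)\le A_u(f)\le\mathbb E\,\mathrm{Var}(f_S|\mathcal G).$$

The second holds because conditioning reduces mean variance. Chaining these bounds,

$$A_u\le e^{C\varepsilon(1+|u-u'|)}A_{u'}.\tag{C.4}$$

Now take $u_0=u$. Given $\mathcal G$ and the stimulus, a spike falls in $dy\subset[u-2,u]$ with probability at most $2\varepsilon\,dy$. Bounding the variance by the mean square about $\mathbb E[f_S|\mathcal G]$ gives

$$\mathbb E\big[\mathrm{Var}(f_S|\mathcal F_u);\ \text{last spike of }X^u\in dy\big]\le C\varepsilon A_u(f)\,dy.\tag{C.5}$$

**The error terms.** Put $\mathcal N=\int_{\mathbb R}A_u(\Phi(u))\,du$. A covariance is half the mean product of the differences between two independent draws from the posterior. Apply (C.3) when $u-y\ge2$, and (C.2) with (C.5) otherwise. By the Cauchy–Schwarz inequality,

$$\big|Q(u,t(u))-A_u(m_1*\Phi,m_2*\Phi)\big|\le C\varepsilon\int A_u(\Phi(u-x))\,m(dx).$$

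The measure $m$ has three parts: a unit atom at zero, the density $e^{-x}$, and the densities $z^{-1}\mathbf 1_{[0,z]}$ integrated over $0<u-y<2$. In particular $\int e^{x/2}m(dx)\le C$. Integrate over $u$ and use (C.4). Since $g*R$ vanishes outside the lengthened window,

$$\int_0^TQ(u,t(u))\,du\ge\int_{\mathbb R}A_u(m_1*\Phi,m_2*\Phi)\,du-C\varepsilon\mathcal N.\tag{C.6}$$

**The leading term.** Let $\tilde g,\tilde k$ be the one-sided Fourier transforms of $g,k$, so that $\tilde k=1-i\omega\tilde g$. The transforms of $m_1,m_2$ are $(1+i\omega)\tilde g$ and $(1+i\omega)\tilde k$. The real part of the first times the conjugate of the second is $(1+\omega^2)\hat g(\omega)/2$.

This function is continuous and positive. It tends to $k(0)>0$ at infinity, because $\omega^2\hat g/2=k(0)+\int_0^1k'(x)\cos\omega x\,dx$. It therefore has a lower bound $c_0>0$. For any constant positive semidefinite form $A$ and square-integrable $f$, Plancherel's theorem gives

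$$\int A(m_1*f,m_2*f)\,du\ge c_0\int A(f)\,du.\tag{C.7}$$

We finish by freezing coefficients, as in Gårding's inequality. Cut the time axis into blocks of length $\varepsilon^{-1/2}$, with a uniformly random offset. Apply (C.7) to the restriction of $\Phi$ to each block, with $A$ fixed at the block's midpoint. By (C.4), the right sides sum to at least $c_0(1-C\sqrt\varepsilon)\mathcal N$.

Compare the sum of the left sides with the leading integral in (C.6), expanded into terms $A_u(\Phi(u-x_1),\Phi(u-x_2))$. If the two arguments lie in one block, freezing changes the term by at most $C\sqrt\varepsilon\sum_iA_{u-x_i}(\Phi(u-x_i))$. They lie in different blocks with probability at most $\sqrt\varepsilon$, and the term itself is at most $C$ times the same sum. The mean discrepancy is thus at most $C\sqrt\varepsilon\,\mathcal N$. Altogether,

$$\int_0^TQ(u,t(u))\,du\ge(c_0-C\sqrt\varepsilon)\,\mathcal N.$$

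This is non-negative for all $\varepsilon$ below a value depending only on $W$. ∎

## Appendix D

Here we prove Theorem 4. Take $\tau=T=1$, and two stimuli with rates $\varepsilon$ and $\varepsilon(1+f)$, where $|f|\le1/2$. Let $K$ be the relative entropy of the first response law with respect to the second. Let $K_P$ be its Poisson counterpart. Convolution with $g$ is now two-sided.

**Third order expansion.** At rate $\varepsilon r$, inclusion and exclusion gives $P(Y)=\rho_n(Y)V_Y(\varepsilon r)$, with $V_Y$ a power series beginning at one. Inserting a spike cannot increase the product of $W$ factors in (2). The $j$th term of $V_Y$ is therefore at most $(\varepsilon\int r)^j/j!$ in absolute value. All remainders below are consequently uniform in $Y$ and $f$.

Put $U_Y(\theta)=\ln V_Y(\varepsilon(1+\theta f))$, and take expectations under the first stimulus. Differentiating the total probability at $\theta=0$ gives $\mathbb EU_Y'(0)=-\varepsilon\int f$. Hence

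$$K-K_P=-\mathbb E\big[U_Y(1)-U_Y(0)-U_Y'(0)\big].$$

The bracket is $O(\varepsilon^2)$, so patterns with two or more spikes contribute $O(\varepsilon^4)$.

Write $g_{xy}=g(x-y)$. Let $\kappa_3=\rho_3-1+g_{xy}+g_{xz}+g_{yz}$ be the third factorial cumulant density at unit rate. Regarding kernels as multilinear forms,

$$\ln V_\emptyset(\varepsilon r)=-\varepsilon\int r-\frac{\varepsilon^2}2g[r,r]-\frac{\varepsilon^3}6\kappa_3[r,r,r]+O(\varepsilon^4).$$

For one spike at $x$, the quadratic term of $\ln V_{\{x\}}$ is $\varepsilon^2/2$ times the form with kernel

$$\rho_3-(1-g_{xy})(1-g_{xz})=\kappa_3-g_{yz}-g_{xy}g_{xz}.$$

The empty pattern has probability $1-\varepsilon+O(\varepsilon^2)$, and single spikes have density $\varepsilon+O(\varepsilon^2)$. Collecting terms,

$$K-K_P=\frac{\varepsilon^2}2g[f,f]+\frac{\varepsilon^3}2\int_0^1(g*f)^2+\frac{\varepsilon^3}6\kappa_3[f,f,f]+O(\varepsilon^4).\tag{D.1}$$

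**Choice of modulation.** Let $\chi\ge0$ be a small, non-zero, smooth function with compact support in $(0,1)$. For large $\omega$, take

$$f=\Theta''',\qquad\Theta(t)=\omega^{-3}\chi(t)\big(\sin\omega t+\tfrac12\sin2\omega t\big).$$

Then $|f|\le1/2$ and $\int f=0$. As $g$ is smooth, $g*f$ and $g[f,f]$ are $O(\omega^{-N})$ for every $N$. Since $\int f=0$, only $\rho_3$ contributes to the cubic form:

$$\frac16\kappa_3[f,f,f]=\int f(t)\left[\int_0^\infty W(x)f(t-x)\,dx\right]\left[\int_0^\infty W(x)f(t+x)\,dx\right]dt.$$

We have $W(0)=W'(0)=0$ and $W''(0)=1$. Integration by parts shows that the two brackets are $\Theta(t)+O(\omega^{-4})$ and $-\Theta(t)+O(\omega^{-4})$. Moreover $\int\Theta'''\Theta^2=\int(\Theta')^3$, and $(\cos x+\cos2x)^3$ has mean $3/4$. Thus

$$\frac16\kappa_3[f,f,f]=-\frac34\,\omega^{-6}\int\chi^3+O(\omega^{-7}).$$

With $\varepsilon=\omega^{-7}$, equation (D.1) becomes

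$$K-K_P=-\frac34\,\omega^{-27}\int\chi^3+O(\omega^{-28}),$$

which is negative for all large $\omega$.

Finally, give the first stimulus a small probability $\pi_1$. The information equals $\pi_1K$ minus the relative entropy of the mixture with respect to the second law. The latter is $O(\pi_1^2)$, because the likelihood ratio grows at most exponentially with the spike count and so is square integrable. The same holds for the Poisson trains. Hence $I-I_P=\pi_1(K-K_P)+O(\pi_1^2)<0$. ∎
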